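# Capturing Temporal Data Influence from Gradient Projections of Near-Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Data value embedding (Wang et al., 2024) scores each training point along an SGD trajectory through a backward recursion. The recursion is proved for full gradients but is run on randomly projected ones, and a guarantee for the projected version was left open. We give a refined recursion that reads only projected gradients and is provably accurate. Let τ and Λ bound the trace and operator norm of the accumulated Gauss–Newton curvature. For normalized error ε and failure probability δ, the recursion needs $O(\tau\log(1/\varepsilon)+\Lambda\log(1/\delta)/\varepsilon^2)$ numbers per gradient, with no further dependence on model size or training length. The second term is optimal for every data-independent linear projection and every decoder. The first is optimal up to logarithmic factors once Λ is at least polylogarithmic in τ/Λ. We also show that the original algorithm, with a Gaussian projection, needs dimension $\Theta(\tau/\varepsilon+\Lambda\log(1/\delta)/\varepsilon^2)$, so the improvement is strict.

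## 1 Introduction

**Trajectory-based data attribution** asks how a trained model would change if one example were dropped from one iteration. Hara et al. (2019) approximated this effect by unrolling SGD. Wang et al. (2024, Theorem 2) showed that, under a Gauss–Newton approximation, one backward recursion yields the unrolled effects of all training points.

**The missing guarantee.** For a model with $p$ parameters, that theorem needs $p$ numbers per training gradient. The implementation therefore substitutes random projections, and Section 4.2 of that paper leaves their analysis open. The Johnson–Lindenstrauss lemma does not settle the question, because the same projection enters every factor of a long noncommuting product and its errors can add up coherently.

We strengthen the recursion theorem to cover projected gradients and show that little further improvement is possible.

| Method | Numbers logged per gradient |
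|---|---|
| Exact recursion (Wang et al., 2024) | $p$ |
| The same recursion with a Gaussian projection (Theorem 5) | $\Theta(\tau/\varepsilon+\Lambda\log(1/\delta)/\varepsilon^2)$ |
| **Refined recursion (Theorem 3)** | $O(\tau\log(1/\varepsilon)+\Lambda\log(1/\delta)/\varepsilon^2)$ |
| Any projection scheme, if $\Lambda\ge C\log^4(e\tau/\Lambda)$ (Theorem 4) | $\Omega(\tau/\log^5(e\tau/\Lambda)+\Lambda\log(1/\delta)/\varepsilon^2)$ |

**Technical novelty.** The recursion is a triangular linear system whose coefficients are gradient inner products. At our dimensions, the projected Gram matrix can be far from the true one in operator norm. We instead use a norm adapted to the order of training, in which successive corrections contract both forward and backward in time. The lower bounds use runs whose gradients rotate slowly, which magnifies a distortion of the geometry by a factor of order $\sqrt\Lambda$.

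## 2 Attribution from Projected Gradients

SGD updates $\theta_{t+1}=\theta_t-\eta_t\sum_{z\in\mathcal B_t}g_{t,z}$ for $0\le t<T$, where $\eta_t>0$ and $g_{t,z}=\nabla\ell(\theta_t,z)\in\mathbb R^p$. As in Wang et al. (2024), the curvature is $H_t=\sum_{z\in\mathcal B_t}g_{t,z}g_{t,z}^\top$. A point $z^*\in\mathcal B_s$ with gradient $g^*=g_{s,z^*}$ has the embedding

$$\mathrm{DVEmb}^{(s)}(z^*)=\eta_s(I-\eta_{T-1}H_{T-1})\cdots(I-\eta_{s+1}H_{s+1})\,g^*. \tag{1}$$

Its *score* against a test gradient $v$ is $v^\top\mathrm{DVEmb}^{(s)}(z^*)$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C,c>0$ are absolute constants that may change between occurrences.

**Definition 1 (Curvature budget).** For $1\le\Lambda\le\tau$, a run belongs to $\mathcal C(\tau,\Lambda)$ if

$$\max_t\eta_t\|H_t\|\le\tfrac32,\qquad \operatorname{tr}\sum_t\eta_tH_t\le\tau,\qquad \Big\|\sum_t\eta_tH_t\Big\|\le\Lambda .$$

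**Definition 2 (Projection scheme).** A scheme of dimension $m$ draws $P\in\mathbb R^{m\times p}$ independently of the run. An arbitrary, possibly randomized decoder receives $P$, the learning rates, all $Pg_{t,z}$, the index of $z^*$, and $Pv$. The scheme is *$(\varepsilon,\delta)$-accurate* if, for each run in $\mathcal C(\tau,\Lambda)$, each $z^*$ and each $v$, its output is within $\varepsilon\eta_s\|g^*\|\|v\|$ of the score with probability at least $1-\delta$.

A *Gaussian projection* with $m$ rows has independent $N(0,1/m)$ entries.

**Discussion.** The first condition of Definition 1 keeps each step below the instability threshold 2. It implies that the score is at most $\eta_s\|g^*\|\|v\|$ in magnitude, which explains the normalization. We assume no convexity, commutativity or randomness of the data order.

The error analysis of Wang et al. (2024, Appendix C.2) takes gradient norms at most $G$ and a $t$-th learning rate $\bar\eta/\sqrt{Tt}$. With batch size $B$ and large $T$, those runs satisfy Definition 1 with $\tau=\Lambda=\max\{1,2\bar\eta BG^2\}$, independently of $T$ and $p$.

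**Related works (more in Appendix A).** The closest guarantee is that of Hu et al. (2026) for influence functions with a single damped curvature matrix. For gradients in its range, they show that $O((d_\lambda+\log(1/\delta))/\varepsilon^2)$ dimensions suffice, in a curvature-weighted error measure. Here $d_\lambda$ is an effective dimension bounded by the rank. Theorem 4 shows that no bound in terms of rank holds in our setting. Deng et al. (2026) extend the backward recursion to AdamW and study optimizer mismatch and linearization error. We know of no earlier bound on the projection error of data value embedding.

## 3 Refined Data Value Embedding

### 3.1 Preliminary: The Recursion in Full Dimension

Theorem 2 of Wang et al. (2024), which follows by telescoping (1), states that

$$\mathrm{DVEmb}^{(s)}(z^*)=\eta_sg^*-\eta_s\sum_{t>s}\sum_{z\in\mathcal B_t}\langle g_{t,z},g^*\rangle\,\mathrm{DVEmb}^{(t)}(z). \tag{2}$$

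The *original algorithm* runs (2) with every gradient $g$ replaced by $Pg$, and takes the dot product of the result with $Pv$.

### 3.2 A Recursion on Projected Gradients

Fix $\varepsilon,\delta\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. Set

$$q=2\log_2\tfrac1\delta,\quad J=\lceil 2\log_2\tfrac1\varepsilon\rceil,\quad m_0=\lceil C_0q/\varepsilon^2\rceil,\quad m_j=\lceil C_0(\tau+2^j\Lambda q)\rceil\quad(1\le j\le J).$$

Draw independent Gaussian projections: $Q$ with $m_0$ rows, and $P_j,P_j'$ with $m_j$ rows each. Starting from $\mathrm{Emb}_0\equiv0$, define

$$\begin{aligned}\mathrm{Emb}_j^{(s)}(z^*)=\eta_sQg^*-\eta_s\sum_{t>s}\sum_{z\in\mathcal B_t}\Big[&\langle P_jg_{t,z},P_jg^*\rangle\,\mathrm{Emb}^{(t)}_{j-1}(z)\\ +\,&\langle P'_jg_{t,z},P'_jg^*\rangle\big(\mathrm{Emb}^{(t)}_{j}(z)-\mathrm{Emb}^{(t)}_{j-1}(z)\big)\Big].\end{aligned}\tag{3}$$

**Theorem 3.** *For every run in $\mathcal C(\tau,\Lambda)$, every $z^*\in\mathcal B_s$ and every $v$, with probability at least $1-\delta$,*

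$$\Big|\langle Qv,\mathrm{Emb}_J^{(s)}(z^*)\rangle-v^\top\mathrm{DVEmb}^{(s)}(z^*)\Big|\le\varepsilon\,\eta_s\|g^*\|\|v\|.$$

*The embeddings have dimension $m_0=O(\log(1/\delta)/\varepsilon^2)$. The total projection dimension is*

$$m=m_0+2\sum_{j=1}^Jm_j=O\Big(\tau\log\frac1\varepsilon+\frac{\Lambda\log(1/\delta)}{\varepsilon^2}\Big).$$

Appendix B.2 contains the proof. To cover many training–test pairs at once, divide δ by their number.

**Interpretation.** If every projection is replaced by the identity, each level of (3) is exactly (2). With $J=1$ and $Q=P_1'$, it is the original algorithm. In general, $P_j$ gives an unbiased measurement of how far the previous level is from satisfying the exact recursion, and $P_j'$ carries the correction through training. Each level shrinks both the bias and the noise inherited from earlier levels. Only the last few levels therefore need high precision.

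**Backward algorithm.** All levels fit in one sweep $s=T-1,\dots,0$, with $j$ increasing at each $s$. Level $j$ maintains two $m_0\times m_j$ matrices:

$$\sum_{t>s,\,z}\mathrm{Emb}^{(t)}_{j-1}(z)(P_jg_{t,z})^\top,\qquad \sum_{t>s,\,z}\big(\mathrm{Emb}^{(t)}_{j}(z)-\mathrm{Emb}^{(t)}_{j-1}(z)\big)(P'_jg_{t,z})^\top .$$

Multiplying them by $P_jg^*$ and $P'_jg^*$ evaluates the sums in (3).

**Complexity analysis.** Given the projected gradients, the sweep costs $O(m_0m)$ operations per training point, and its running matrices occupy $O(m_0m)$ memory. It needs no model checkpoints, retraining or test data. After computing $Qv$, each score takes one dot product of length $m_0$.

## 4 Limits on the Projection Dimension

### 4.1 A Lower Bound for Every Scheme

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon,\delta\le c$ and $12\le\Lambda\le\tau$. Suppose that an $(\varepsilon,\delta)$-accurate scheme of dimension $m$ exists for arbitrarily large $p$.*

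*(a) Then $m\ge c\Lambda\log(1/\delta)/\varepsilon^2$. This holds even if all gradients are promised to lie in an unknown four-dimensional subspace.*

*(b) If $\Lambda\ge C\log^4(e\tau/\Lambda)$, then also $m\ge c\tau/\log^5(e\tau/\Lambda)$.*

The proof occupies Appendices C.1–C.3.

**Interpretation.** The inequality $\log x\le x$ gives

$$\tau\log(1/\varepsilon^2)\le\tau\log(\tau/\Lambda)+\Lambda/\varepsilon^2 .$$

So, in the range of Theorem 4, Theorem 3 is optimal up to a constant whenever $\Lambda\log(1/\delta)/\varepsilon^2\ge\tau\log(e\tau/\Lambda)$. Throughout the range of (b), it is optimal up to powers of $\log(e\tau/\Lambda)$.

The proof of (a) also shows that no dimension independent of $p$ reliably recovers the sign of every nonzero score. This rules out the multiplicative guarantee that Wang et al. identified as difficult.

### 4.2 The Dimension Needed by the Original Algorithm

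**Theorem 5.** *Let $\varepsilon,\delta\le1/2$. The original algorithm with a Gaussian projection is $(\varepsilon,\delta)$-accurate for every $p$ if*

$$m\ge C\Big(\frac\tau\varepsilon+\frac{\Lambda\log(1/\delta)}{\varepsilon^2}\Big).$$

*For $\varepsilon,\delta\le c$ and $12\le\Lambda\le\tau$, the same condition with $c$ in place of $C$ is necessary.*

The two directions are proved in Appendices B.3 and C.4. For example, with Λ and δ constant and $\varepsilon=\tau^{-1/2}$, the original algorithm needs dimension of order $\tau^{3/2}$. The refined recursion needs $O(\tau\log\tau)$.

**Remark 1 (Kronecker projections).** Within a layer, Wang et al. use a Kronecker product of two projections. If these are independent Gaussian projections with $r$ rows each, and batches have size at most $B$, the original algorithm is $(\varepsilon,\delta)$-accurate once $r\ge C\tau(B+\varepsilon^{-2})/\delta$. See Appendix B.3.

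## 5 Conclusion and Limitations

Data value embeddings can be computed accurately from projected gradients in one backward sweep. The required dimension is governed by the trace and operator norm of the accumulated curvature.

**Limitations: scope of the guarantee.** We approximate the Gauss–Newton score (1). Its distance from the true leave-one-out effect is a separate question. The sharp upper bounds concern SGD and dense Gaussian projections, and they need advance bounds on τ and Λ, which may be large in practice. The lower bounds do not cover data-dependent compression. We report no experiments.

**Potential future work.** The logarithmic gap in the τ term remains open, as does the optimal dependence on τ for bounded Λ. A guarantee for AdamW is also open.

## A Extended Related Works

**Sketching and attribution.** Tong et al. (2026) analyze the projection step of TRAK. Seth et al. (2026) separate the bias and noise of sketched influence functions. Both concern curvature at a trained model. Heckel (2021) sketches Jacobians for continual learning. Gunn (2026) predicts deletions from higher derivatives of the learning algorithm, which requires more access than a log of gradients.

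**Borrowed ideas.** Recursion (3) is a form of classical iterative refinement. Drawing a fresh sketch for each correction follows Pilanci and Wainwright (2016), whose method has exact residuals available. Using independent samples for successive orders of bias correction appears in Koltchinskii and Li (2023).

The energy identity in Lemma 6 is familiar from Gauss–Seidel theory and the analysis of LMS filters (Hassibi et al., 1996). The rotating run in Appendix C is inspired by geometric phase (Berry, 1984). The path weights in Appendix C.3 are those of Christandl et al. (2004).

## B Proofs of the Upper Bounds

We use two published Gaussian inequalities.

**(G1)** (Pisier, 1986.) For a standard Gaussian vector $G$, an integrable locally Lipschitz function $f$, and $q\ge2$,

$$\|f(G)-\mathbb Ef(G)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f(G)\|\,\big\|_{L^q}.$$

**(G2)** (Koltchinskii and Lounici, 2017.) Let $\hat\Sigma$ be the empirical second-moment matrix of $m$ independent $N(0,\Sigma)$ vectors, and let $r=\operatorname{tr}\Sigma/\|\Sigma\|$. For $x\ge1$, with probability at least $1-e^{-x}$,

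$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\Big(\sqrt{\tfrac{r+x}m}+\tfrac{r+x}m\Big).$$

### B.1 Stability in a Path Norm

Let $X=[X_1,X_2,\dots]$ be a finite matrix of column blocks with $\|X_t\|^2\le3/2$. For symmetric $S$, let $L(S)$ be the strictly block lower triangular part of $X^\top SX$. Put $M=I+L(I)$.

For a coefficient vector $b$, the vector $b_{\le t}$ keeps blocks up to $t$ and sets the rest to zero. Define $b_{<t}$ and $b_{>t}$ likewise. The *path norm* and its dual are

$$\|b\|_\diamond^2=\max_t\big(\|b_{\le t}\|^2+\|Xb_{\le t}\|^2\big),\qquad \|\psi\|_*=\max_{\|b\|_\diamond\le1}\psi^\top b .$$

In particular, $\|\psi\|_*\le\|\psi\|$ and $\|X^\top v\|_*\le\|v\|$. Call $S\succeq0$ *good* if

$$|b^\top X^\top(S-I)Xb|\le\tfrac1{10}(\|b\|^2+\|Xb\|^2)\quad\text{for all }b.$$

The identity is good.

**Lemma 6.** *Let $S\succeq0$ and $N=I+L(S)$.*

*(i) If $\max_t\|X_t^\top SX_t\|\le7/4$, then $\|N^{-1}\|\le8$.*

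*(ii) If $S$ is good, then (i) applies, and both $\|N^{-1}\psi\|_\diamond$ and $\|N^{-\top}\psi\|_\diamond$ are at most $16\|\psi\|_*$.*

*Proof.* Expanding the square gives

$$b^\top Nb=\|b\|^2+\tfrac12\|S^{1/2}Xb\|^2-\tfrac12\sum_t\|S^{1/2}X_tb_t\|^2.$$

Under the hypothesis of (i), this is at least $\|b\|^2/8$, which proves (i).

If $S$ is good, then $\|X_t^\top SX_t\|\le\frac32+\frac1{10}\cdot\frac52=\frac74$. Consequently

$$b^\top Nb\ge\tfrac18\|b\|^2+\tfrac12\big(\tfrac9{10}\|Xb\|^2-\tfrac1{10}\|b\|^2\big)\ge\tfrac1{16}(\|b\|^2+\|Xb\|^2).$$

Take $b=N^{-1}\psi$. Since $N$ is lower triangular,

$$b_{\le t}^\top Nb_{\le t}=b_{\le t}^\top\psi\le\|b\|_\diamond\|\psi\|_*.$$

Apply the preceding lower bound to $b_{\le t}$ and maximize over $t$. This gives $\|b\|_\diamond\le16\|\psi\|_*$. The transposed bound follows by duality. ∎

**Lemma 7.** *Suppose also that $\|X\|_F^2\le3\tau$ and $\|X\|^2\le3\Lambda$. Let $q\ge2$, let $P$ be a Gaussian projection with $m\ge C(\tau+\Lambda q)$ rows, and put $E=P^\top P-I$. Then $P^\top P$ is good with probability at least $1-e^{-cm}$. For fixed $a,b$ of path norm at most one,*

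$$\|a^\top L(E)b\|_{L^q}\le C\sqrt{\Lambda q/m},\tag{4}$$

$$\big\|\,\|L(E)b\|\,\big\|_{L^q}+\big\|\,\|L(E)^\top a\|\,\big\|_{L^q}\le C\sqrt{(\tau+\Lambda q)/m}.\tag{5}$$

*Proof.* Put $A=X(I+X^\top X)^{-1/2}$, so that $\|A\|\le1$ and $\|A\|_F^2\le3\tau$. By (G2), with probability at least $1-e^{-x}$,

$$\|A^\top EA\|\le C\big(\sqrt{(\tau+x)/m}+(\tau+x)/m\big).$$

Goodness means $\|A^\top EA\|\le1/10$, so $x=cm$ proves the first claim. Let $\kappa=\|PA\|$. Since $\kappa^2\le1+\|A^\top EA\|$, integrating the tail gives $\|\kappa\|_{L^q}\le C$.

Block $t$ of $L(E)b$ is $X_t^\top Ey_t$, where $y_t=Xb_{<t}$. We have

$$\|y_t\|\le1,\qquad\|Py_t\|\le\kappa,\qquad\|PX\|\le\kappa\sqrt{1+3\Lambda}.$$

The derivative of this block with respect to $P$, in direction Δ, is $X_t^\top\Delta^\top Py_t+X_t^\top P^\top\Delta y_t$. Summing squares over $t$ bounds the norm of the whole derivative by

$$\kappa\|\Delta X\|_F+\|X^\top P^\top\Delta\|_F\le C\kappa\sqrt\Lambda\,\|\Delta\|_F.$$

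Apply (G1) to the entries of $\sqrt mP$. Both $a^\top L(E)b$ and $\|L(E)b\|$ are within $C\sqrt{\Lambda q/m}$ of their means in $L^q$. The first mean is zero. For the second, $\mathbb E(x^\top Ey)^2\le2\|x\|^2\|y\|^2/m$ gives $\mathbb E\|L(E)b\|^2\le6\tau/m$.

For $L(E)^\top a$, repeat the argument with $y_t=Xa_{>t}$, which satisfies $\|y_t\|\le2$ and $\|Py_t\|\le2\kappa$. ∎

### B.2 Proof of Theorem 3

**Step 1: matrix form.** The claim is trivial if $g^*=0$ or $v=0$. Otherwise normalize $\|v\|=1$ and put $u=g^*/\|g^*\|$. Let the first block of $X$ be $u$, followed by the blocks $\sqrt{\eta_t}\,[g_{t,z}]_{z\in\mathcal B_t}$ for $t>s$. Then $X$ meets the hypotheses of Lemmas 6 and 7. Let $\iota_u$ be the coordinate vector of its first column.

Write

$$E_j=P_j^\top P_j-I,\qquad E'_j=P_j'^\top P'_j-I,\qquad N_j=M+L(E'_j).$$

Let $D_j$ have first column $\mathrm{Emb}^{(s)}_j(z^*)/(\eta_s\|g^*\|)$ and remaining columns $\mathrm{Emb}^{(t)}_j(z)/\sqrt{\eta_t}$. Recursion (3) reads

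$$(D_j-D_{j-1})N_j=QX-D_{j-1}(M+L(E_j)).$$

Hence $D_j=QXZ_j$, where $Z_0=0$ and

$$Z_j=Z_{j-1}+\big(I-Z_{j-1}M-Z_{j-1}L(E_j)\big)N_j^{-1}=\big(I+Z_{j-1}L(E'_j-E_j)\big)N_j^{-1}.\tag{6}$$

By (2), the exact counterpart of $D_j$ is $XM^{-1}$. We must therefore bound

$$\mathrm{err}=v^\top X(Z_J-M^{-1})\iota_u+v^\top(Q^\top Q-I)XZ_J\iota_u.\tag{7}$$

For the analysis, replace $E'_j$ by zero whenever $P_j'^\top P'_j$ is not good. This changes the outcome with probability at most $\sum_je^{-cm_j}\le\delta/2$. It preserves independence and (5), and Lemma 6(ii) now applies to every $N_j$.

Let $\rho=C/\sqrt{C_0}$ bound the right side of (5) at all levels, and take $C_0$ large enough that $\rho\le1/200$. For a random vector $b$, write $[b]=(\mathbb E\|b\|_\diamond^q)^{1/q}$.

**Step 2: an exact error expansion.** Fix $l\le J$ and a deterministic unit vector ψ. Define

$$b_l=M^{-1}\psi,\qquad b_{j-1}=N_j^{-1}L(E'_j)b_j\quad(j=l,\dots,1).$$

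The vector $b_j$ depends only on $P'_{j+1},\dots,P'_l$. Conditioning on it and using Lemma 6 and (5) gives $[b_{j-1}]\le16\rho[b_j]$. Thus

$$[b_j]\le16(16\rho)^{l-j},\qquad[b_j-b_{j-1}]\le32\cdot4^{j-l}.\tag{8}$$

Since $N_j^{-1}Mb_j=b_j-b_{j-1}$, multiplying the first form of (6) by $Mb_j$ yields

$$(I-Z_jM)b_j=(I-Z_{j-1}M)b_{j-1}+Z_{j-1}L(E_j)(b_j-b_{j-1}).$$

Telescoping gives

$$(M^{-1}-Z_l)\psi=b_0+\sum_{j=1}^lZ_{j-1}L(E_j)(b_j-b_{j-1}).\tag{9}$$

The three factors in each summand are independent. The first uses levels below $j$, the second uses $P_j$, and the third uses $P'_j,\dots,P'_l$.

**Step 3: the iterates are bounded in both directions.** Let $\mu_l=\sup_{\|\psi\|\le1}[Z_l\psi]$, with ψ deterministic. By (5), (8), (9) and independence,

$$\mu_l\le32+\sum_{j\le l}\mu_{j-1}\,\rho\cdot32\cdot4^{j-l}\le32+43\rho\max_{j<l}\mu_j .$$

Induction from $\mu_0=0$ gives $\mu_l\le64$.

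Next put $a_j=Z_j^\top X^\top v$. The second form of (6) gives

$$a_j=N_j^{-\top}\big(X^\top v+L(E'_j-E_j)^\top a_{j-1}\big).$$

Since $a_{j-1}$ is independent of level $j$, we get $[a_j]\le16+32\rho[a_{j-1}]$. Hence $[a_j]\le32$.

**Step 4: conclusion.** Take $l=J$ and $\psi=\iota_u$ in (9), and multiply by $v^\top X$. Apply (4) conditionally to each summand, using $\Lambda q/m_j\le2^{-j}/C_0$. The first term of (7) has $L^q$ norm at most

$$16(16\rho)^J+\frac C{\sqrt{C_0}}\sum_{j=1}^J2^{-j/2}4^{j-J}\le\frac{C\,2^{-J/2}}{\sqrt{C_0}}\le\frac{C\varepsilon}{\sqrt{C_0}}.$$

Given $Z_J$, the second term of (7) is an average of $m_0\ge q$ independent centered products of two Gaussians. By Bernstein's inequality, its $L^q$ norm is at most $C\sqrt{q/m_0}\,\mu_J\le C\varepsilon/\sqrt{C_0}$.

For large $C_0$, it follows that $\|\mathrm{err}\|_{L^q}\le\varepsilon/2$. Markov's inequality gives $\Pr(|\mathrm{err}|>\varepsilon)\le2^{-q}\le\delta/2$. Adding the exceptional probability from Step 1 proves accuracy. The dimension bound follows from $2^J\le2/\varepsilon^2$. ∎

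### B.3 Sufficiency in Theorem 5, and Remark 1

Append the unit vector $v$ to $X$ as a last block, with coordinate vector $\iota_v$. Lemmas 6 and 7 still apply. With $S=P^\top P$, the original algorithm returns the normalized score

$$F(S)=v^\top S\prod_t(I-X_tX_t^\top S)\,u,$$

where the product runs over the middle blocks, later ones on the left. The exact score is $F(I)$.

Put $N=I+L(S)$ and $E=S-I$. The solution of $Ny=\iota_u$ has first entry 1 and subsequent blocks $y_t=-X_t^\top SXy_{<t}$. Therefore $Xy_{\le t}=(I-X_tX_t^\top S)Xy_{<t}$, and $F(S)=-\iota_v^\top N^{-1}\iota_u$.

Let $a=M^{-\top}\iota_v$ and $b=M^{-1}\iota_u$. Both have path norm at most 16. The resolvent identity gives

$$F(S)-F(I)=\iota_v^\top N^{-1}L(E)b=a^\top L(E)b-\big(L(E)^\top a\big)^\top N^{-1}L(E)b.\tag{10}$$

Apply Markov's inequality to the three variables in (4) and (5), each at four times its $L^q$ bound. Except with probability $3\cdot4^{-q}+e^{-cm}\le\delta$, the matrix $S$ is also good and

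$$|F(S)-F(I)|\le C\big(\sqrt{\Lambda q/m}+(\tau+\Lambda q)/m\big)\le\varepsilon .$$

This proves sufficiency.

For Remark 1, a Gaussian factor $P_a$ with $r$ rows satisfies $\mathbb E\|P_aW\|_F^4\le(1+2/r)\|W\|_F^4$ for every matrix $W$. Using this for both factors gives $\operatorname{Var}\|Px\|^2\le8\|x\|^4/r$. By polarization, $\mathbb E(x^\top Ey)^2\le8\|x\|^2\|y\|^2/r$. Hence

$$\mathbb E\|L(E)b\|^2\le\frac{C\tau}r,\qquad\sum_t\mathbb E\|X_t^\top EX_t\|_F^2\le\frac8r\sum_t\|X_t\|_F^4\le\frac{CB\tau}r.$$

Except with probability $C\tau(B+\varepsilon^{-2})/r$, we have $\|L(E)b\|\le\varepsilon/8$ and $\max_t\|X_t^\top EX_t\|\le1/4$. Lemma 6(i) and the first equality in (10) finish the proof. ∎

## C Proofs of the Lower Bounds

Every sequence of batch gradients occurs in an SGD run. To obtain gradient $g$ at step $t$, use the loss $\frac12(g^\top\theta-y)^2$ with the fixed label $y=g^\top\theta_t-1$. For these runs, $H_t$ is the true Hessian. With a linear test loss, the score is then the exact leave-one-out effect.

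### C.1 A Rotating Run

Let $h=\lfloor\Lambda/6\rfloor\ge2$ and $\alpha=\arctan(h^{-1/2})$. Put

$$R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad x_t=(\cos t\alpha,\sin t\alpha)^\top,\qquad x_t^\perp=Rx_t.$$

Choose an integer $d\le2\tau/\Lambda$ and unit vectors $\mathbf e,\mathbf e'\in\mathbb R^d$. Define $Y_t=x_t\otimes I_d$ for $0\le t\le h$, together with $\bar u=x_0^\perp\otimes\mathbf e$ and $\bar v=x_h^\perp\otimes\mathbf e'$. For symmetric $\Sigma\in\mathbb R^{2d\times2d}$, set

$$f(\Sigma)=\bar v^\top(I-\Sigma Y_hY_h^\top)\cdots(I-\Sigma Y_0Y_0^\top)\Sigma\bar u.$$

Let $\mathcal S$ be the set of such Σ with $\|\Sigma-I\|\le1/4$.

**Lemma 8.** *Under the hypothesis of Theorem 4, there is an estimator with the following property. For every $\Sigma\in\mathcal S$, given $m$ independent $N(0,\Sigma)$ samples, it is within $2\varepsilon$ of $f(\Sigma)$ with probability at least $1-2\delta$.*

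*Proof.* Let $O\in\mathbb R^{p\times2d}$ have independent $N(0,\Sigma/p)$ rows. Consider the run with unit learning rates whose first batch is $\{O\bar u\}$ and whose later batches are the columns of $OY_0,\dots,OY_h$. The score of its first point against $O\bar v$ is $f(O^\top O)$.

As $p\to\infty$, $O^\top O\to\Sigma$ in probability, uniformly on $\mathcal S$. Fix $p$ so large that, with probability at least $1-\delta$,

$$\|O^\top O\|\le3/2\quad\text{and}\quad|f(O^\top O)-f(\Sigma)|\le\varepsilon/2.$$

On this event, each step has curvature of norm at most $3/2$. The accumulated curvature has norm at most $\frac32(h+2)\le\Lambda/2$ and trace at most $\Lambda d/2\le\tau$. The run therefore lies in $\mathcal C(\tau,\Lambda)$, and the decoder errs by at most $3\varepsilon/2$, except with probability δ.

Let Ξ have the $m$ samples as its rows. Given $P$, the matrices $PO$ and $(PP^\top)^{1/2}\Xi/\sqrt p$ have the same law. So the decoder's entire input can be simulated from Ξ. ∎

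**Lemma 9.** *For skew-symmetric $\Omega\in\mathbb R^{d\times d}$,*

$$f(I+R\otimes\Omega)=\gamma_h\,\mathbf e'^\top(I-\Omega/\sqrt h)^h(I+\Omega^2)\mathbf e,\qquad\gamma_h=(1+1/h)^{-h/2}>0.6.\tag{11}$$

*Moreover, $|f(\Sigma')-f(\Sigma)|\le C\sqrt h\,\|\Sigma'-\Sigma\|$ on $\mathcal S$.*

*Proof.* For $\Sigma=I+R\otimes\Omega$ and $y\in\mathbb R^d$,

$$\Sigma Y_ty=x_t\otimes y+x_t^\perp\otimes\Omega y,\qquad\Sigma\bar u=x_0^\perp\otimes\mathbf e-x_0\otimes\Omega\mathbf e.$$

The factor with $t=0$ thus maps $\Sigma\bar u$ to $x_0^\perp\otimes(I+\Omega^2)\mathbf e$. Since $x_t^\perp=\sin\alpha\,x_{t+1}+\cos\alpha\,x_{t+1}^\perp$, each later factor acts as

$$x_t^\perp\otimes y\ \longmapsto\ x_{t+1}^\perp\otimes(\cos\alpha\,I-\sin\alpha\,\Omega)y .$$

This proves (11).

For the last claim, use (10) with $X=\Sigma^{1/2}[\bar u,Y_0,\dots,Y_h,\bar v]$ and $S=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Then $F(I)=f(\Sigma)$ and $F(S)=f(\Sigma')$. Lemma 6 gives $\|N^{-1}\|\le8$ and $\|b\|_\diamond\le16$. Each of the $h+3$ blocks of $L(E)b$ therefore has norm at most $C\|\Sigma'-\Sigma\|$. ∎

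### C.2 Proof of Theorem 4(a)

Take $d=2$, so the gradients span at most four dimensions, and let $\mathbf e,\mathbf e'$ be the standard basis. Assume $\varepsilon,\delta\le1/40$. Put

$$\omega=10\varepsilon/\sqrt h,\qquad\Sigma_\pm=I\pm\omega R\otimes R\in\mathcal S.$$

Identifying $R$ with multiplication by $i$, formula (11) gives

$$f(\Sigma_\pm)=\mp\gamma_h(1-\omega^2)\operatorname{Im}(1+10i\varepsilon/h)^h.$$

The imaginary part is at least $\sin(h\arctan(10\varepsilon/h))\ge9\varepsilon$. The two values thus have opposite signs and magnitude at least $5\varepsilon$. The sign of the estimator in Lemma 8 tests $\Sigma_+$ against $\Sigma_-$ with both error probabilities at most $2\delta$.

The Kullback–Leibler divergence per sample is $4\omega^2/(1-\omega^2)\le5\omega^2$. By the inequality of Bretagnolle and Huber (1979), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $4\delta\ge\frac12e^{-5m\omega^2}$, and

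$$m\ge\frac{h\log(1/(8\delta))}{500\,\varepsilon^2}\ge\frac{c\Lambda\log(1/\delta)}{\varepsilon^2}.\qquad∎$$

A scheme that recovered the sign of every nonzero score with probability $1-\delta$ would supply this test for arbitrarily small ε. No dimension independent of $p$ can do so.

### C.3 Proof of Theorem 4(b)

We hide a path from $\mathbf e$ to $\pm\mathbf e'$ inside Ω. The score reveals the sign at the far end, while the samples carry almost no information about it.

Let $r=\tau/\Lambda$. For $r$ below any absolute constant, part (a) gives the claim, so assume $r$ is large. Put

$$k=\lceil\log r\rceil,\quad D=\lfloor r/k\rfloor,\quad d=(k+1)D\le2r,\quad\beta=c_1/k,\quad\omega=k/\sqrt h .$$

We first choose small absolute constants $c_1,c_2$. We then take the threshold for $r$, and the constant in the hypothesis on Λ, sufficiently large. In particular, $\omega\le c_2\beta$ and $k^2/\sqrt h$ is as small as required. Suppose for a contradiction that

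$$m\le c_2^2\beta^2D/\omega^2.\tag{12}$$

**Step 1: the score reveals the sign.** Split $\mathbb R^d$ into blocks $0,\dots,k$, each of dimension $D$. Place $\mathbf e$ in block 0 and $\mathbf e'$ in block $k$. For $\sigma=\pm1$, set $w_0=\mathbf e$ and $w_k=\sigma\mathbf e'$. Let $w=(w_1,\dots,w_{k-1})$, with $w_j$ in block $j$. Define

$$\Omega=\sum_{j=1}^k\omega_j(w_{j-1}w_j^\top-w_jw_{j-1}^\top),\qquad\omega_j=\frac{\pi\sqrt{j(k+1-j)}}{2\sqrt h}\le2\omega .$$

Call $w$ *typical* if $|\|w_j\|-1|\le10\beta$ for all $j$. For typical $w$, we have $\|\Omega\|\le C\omega$ and

$$\Sigma_{\sigma,w}:=(I-R\otimes\Omega)^{-1}\in\mathcal S.$$

Suppose first that all $w_j$ are unit vectors, and identify $w_j$ with the monomial $\binom kj^{1/2}x^{k-j}y^j$. On their span, $-\sqrt h\,\Omega$ acts as $\frac\pi2(y\partial_x-x\partial_y)$. Its exponential is a quarter turn, which sends $x^k$ to $y^k$. Thus $\exp(-\sqrt h\,\Omega)\mathbf e=\sigma\mathbf e'$.

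For general typical $w$, three perturbations remain.

- Normalizing the $w_j$ changes the tridiagonal operator $\sqrt h\,\Omega$ by at most $Ck\beta$ in norm. Both operators are skew-symmetric, so their exponentials differ by at most the same amount.
- Diagonalizing Ω gives $\|(I-\Omega/\sqrt h)^h(I+\Omega^2)-\exp(-\sqrt h\,\Omega)\|\le C\omega^2$.
- We have $\|\Sigma_{\sigma,w}-(I+R\otimes\Omega)\|\le C\omega^2$. By Lemma 9, this changes $f$ by at most $Ck^2/\sqrt h$.

With (11), these estimates give

$$\sigma f(\Sigma_{\sigma,w})\ge0.6-Cc_1-Ck^2/\sqrt h\ge\tfrac12 .\tag{13}$$

**Step 2: the likelihood.** Write the samples as $\Xi=((\xi_i,\zeta_i))_{i\le m}$, with $\xi_i,\zeta_i\in\mathbb R^d$, and let superscripts denote blocks. Relative to the standard Gaussian law, their density under $\Sigma_{\sigma,w}$ is proportional to

$$\exp\Big(\sum_i\zeta_i^\top\Omega\xi_i\Big)=\exp\Big(\sum_{j=1}^kw_j^\top\Gamma_jw_{j-1}\Big),$$

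where

$$\Gamma_j=\omega_j\sum_i\big(\xi_i^{(j)}\zeta_i^{(j-1)\top}-\zeta_i^{(j)}\xi_i^{(j-1)\top}\big).$$

Let $\mathcal G$ be the event that $\|\Gamma_j\|\le\beta D$ for all $j$. It depends only on Ξ.

For typical $w$, apply (G2) with $x=D$ to the $4D$ coordinates appearing in $\Gamma_j$. The off-diagonal blocks of their covariance have norm at most $C\omega$. So, with probability at least $1-e^{-D}$,

$$\|\Gamma_j\|\le C\omega\big(m\omega+\sqrt{mD}+D\big)\le Cc_2\beta D\le\beta D,$$

using (12) and $\omega\le c_2\beta$. Hence $\mathcal G$ has probability at least $1-ke^{-D}\ge0.99$.

**Step 3: a joint law that hides the sign.** Define a probability law $\mathbb Q$ on $(\sigma,w,\Xi)$ with density proportional to

$$\mathbf 1_{\mathcal G}(\Xi)\exp\Big(-\frac D2\|w\|^2+\sum_{j=1}^kw_j^\top\Gamma_jw_{j-1}\Big).$$

The reference measure is counting measure for σ, Lebesgue measure for $w$, and the standard Gaussian law for Ξ. The exponent equals

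$$-\tfrac D2w^\top(I-V)w+D(\phi+\sigma\phi')^\top w.$$

Here $V$ is symmetric and block tridiagonal, with zero diagonal and $V_{j,j-1}=\Gamma_j/D$. The vector $\phi=\Gamma_1\mathbf e/D$ lies in block 1, and $\phi'=\Gamma_k^\top\mathbf e'/D$ lies in block $k-1$. On $\mathcal G$, we have $\|V\|\le2\beta$ and $\|\phi\|,\|\phi'\|\le\beta$. The density is therefore normalizable.

Given $(\sigma,\Xi)$, the vector $w$ is Gaussian. Its mean has norm at most $4\beta$, and its covariance is $(I-V)^{-1}/D$. Concentration of Gaussian norms shows that $w$ is typical with probability at least $1-2ke^{-c\beta^2D}\ge0.99$.

Integrating out $w$ gives

$$\log\frac{\mathbb Q(\sigma=1\mid\Xi)}{\mathbb Q(\sigma=-1\mid\Xi)}=2D\,\phi^\top(I-V)^{-1}\phi'.$$

Tridiagonality implies $\phi^\top V^l\phi'=0$ for $l<k-2$. By the Neumann series and $D\le e^k$, the log-odds have magnitude at most

$$\frac{2D\beta^2(2\beta)^{k-2}}{1-2\beta}\le(2e\beta)^k\le0.1 .$$

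Under $\mathbb Q$, no rule can therefore guess σ from Ξ with probability above $0.53$.

**Step 4: the contradiction.** Given σ and a typical $w$, the law of Ξ under $\mathbb Q$ is $N(0,\Sigma_{\sigma,w})^{\otimes m}$ conditioned on $\mathcal G$. By (13) and Step 2, the sign of the estimator in Lemma 8 equals σ with conditional probability at least $1-2\delta/0.99$. Since $\delta\le1/40$, its overall success probability exceeds $0.9$. This contradicts Step 3.

Hence (12) fails, and

$$m>c_1^2c_2^2\,\frac{Dh}{k^4}\ge\frac{c\,\tau}{\log^5(e\tau/\Lambda)}.\qquad∎$$

### C.4 Necessity in Theorem 5

Theorem 4(a) gives $m\ge c\Lambda\log(1/\delta)/\varepsilon^2$. In particular, $m\ge c/\varepsilon^2$, and $m\ge2$ for small ε. It remains to prove $m\ge c\tau/\varepsilon$.

Let $n=\lfloor\tau\rfloor-1$. Take unit learning rates and singleton batches with orthonormal gradients $u,g_1,\dots,g_n$. This run is in $\mathcal C(\tau,\Lambda)$, and its first point has score 1 against $v=u$.

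The original algorithm outputs $s_n$, where

$$y_0=Pu,\qquad y_t=\big(I-(Pg_t)(Pg_t)^\top\big)y_{t-1},\qquad s_t=y_0^\top y_t.$$

The projected gradients are independent $N(0,I/m)$ vectors. Conditionally on the past,

$$\mathbb Es_t=(1-\tfrac1m)s_{t-1},\qquad\operatorname{Var}s_t\le\tfrac2{m^2}\|y_0\|^2\|y_{t-1}\|^2,$$

$$\mathbb E\|y_t\|^2=(1-\tfrac1m+\tfrac2{m^2})\|y_{t-1}\|^2\le\|y_{t-1}\|^2 .$$

Summing the resulting geometric series gives $\operatorname{Var}(s_n\mid y_0)\le2\|y_0\|^4/m$. Consequently

$$\mathbb Es_n=(1-1/m)^n,\qquad\operatorname{Var}s_n\le6/m\le C\varepsilon^2 .$$

Accuracy and Chebyshev's inequality force $(1-1/m)^n\ge1-C\varepsilon$. For small ε, this gives $n/m\le C\varepsilon$, so $m\ge c\tau/\varepsilon$. ∎
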